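# Fair Minimum Labeling with Many Terminals: A (2+ε)-Approximation for Any Fixed Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair Minimum Labeling (FML) asks for a cheapest schedule of edge activations in an undirected network such that, in each of $g$ groups, a prescribed number of nodes can each reach at least $\rho$ terminals along time-respecting paths. Oettershagen and Michail introduced the problem. They gave a $2g$-approximation for one terminal, where the problem is static, and left the multi-terminal case open. We give a deterministic $(2+\varepsilon)$-approximation for arbitrary terminal sets, thresholds $\rho$ and edge costs. It meets every quota exactly and runs in polynomial time for fixed $g$ and $\varepsilon$. The proof has two parts. First, all reachabilities of a connected temporal graph can be realised by a single walk of twice its cost. Second, for a fixed number of quotas, one can compute a tree that meets them at nearly the cost of the best system of rooted paths. We also show that multi-terminal FML is NP-hard on unit-cost trees with two groups. Under the Exponential Time Hypothesis and for sufficiently small $\varepsilon$, the ratio $2+\varepsilon$ cannot be achieved in fixed-parameter time with parameter $g$.

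## 1 Introduction

Networks that collect data often have to deliver it to more than one place. A measurement may count as stored only when it has reached a quorum of servers. If every link activation costs energy, the cheapest schedule serves the nodes near the servers, and remote populations are left out. Oettershagen and Michail [22] formalised this tension as *Fair Minimum Labeling* (FML). A node is served if it temporally reaches at least $\rho$ terminals, and each of $g$ groups has a quota of served nodes.

The algorithms of [22] treat a single terminal. There one activation per edge suffices, FML coincides with the static Covering Steiner problem, and a $2g$-approximation follows. As that paper points out, time becomes a real constraint only when $\rho\ge2$. An edge may then be needed several times, one activation may be useful in both directions, and different nodes may use different sets of terminals. Multiple terminals and better approximation ratios are the first two directions left open in [22].

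A natural schedule gathers information at some hubs and then broadcasts from each hub to $\rho$ terminals. This incurs three losses. Paying separately for the two phases can double the cost, the broadcast trees must be approximated, and so must the gathering forest. With the tools used in [22], the approach gives ratio $6g$ (Corollary 5.10). We show that the three losses together can be kept to $2+\varepsilon$.

**Contributions.**

- We give a deterministic $(2+\varepsilon)$-approximation for FML with any terminal set, any threshold $\rho$, any positive edge costs and possibly overlapping groups. The quotas are met exactly, and the running time is polynomial for fixed $g$ and $\varepsilon$ (Theorem 5.1).
- We prove that every connected undirected temporal graph has a closed walk that uses each temporal edge twice and visits $u$ before $v$ whenever $u$ temporally reaches $v$ (Theorem 4.2).
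- For a fixed number of quotas, we compute a tree meeting them whose cost is at most $1+\varepsilon$ times that of the best system of rooted paths (Theorem 5.2). This extends a one-quota theorem of Chaudhuri, Godfrey, Rao and Talwar [11].
- We show that FML is NP-hard on unit-cost trees with two groups (Theorem 4.4), a setting that is polynomial for one terminal. Under the Exponential Time Hypothesis (ETH), and for sufficiently small $\varepsilon$, the exponent of our running time has to depend on $g$ (Theorem 4.5).

Appendix A contains the hardness proofs and the proofs of three routine lemmas.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and positive rational edge costs $w$. A *labeling* $\lambda$ gives each edge a finite set of positive integer timestamps. Its cost is $w(\lambda)=\sum_e w(e)|\lambda(e)|$. The pairs $(e,\tau)$ with $\tau\in\lambda(e)$ are the *temporal edges* of a *temporal graph*. We call a temporal graph *connected* if it is connected when timestamps are ignored.

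A node $u$ *reaches* $v$ if some $u$–$v$ path has strictly increasing timestamps. Every node reaches itself. In contrast, a *walk* need not respect timestamps. Its cost counts edges with multiplicity. We write $|I|$ for the encoding length of an instance.

A *quota instance* consists of a finite metric space $(X,d)$, a root $r\in X$, and groups $V_1,\dots,V_g\subseteq X$ with integer quotas $0\le q_i\le|V_i|$. Distinct points may have distance zero. A set $S$ *meets the quotas* if $|S\cap V_i|\ge q_i$ for all $i$, and a tree meets them if its vertex set does.

A *spider* is a tree on a subset of $X$ that contains $r$ and in which every other vertex has degree at most two. Its paths from $r$ to the leaves are its *legs*. We denote by $\sigma$ the least cost of a spider that meets the quotas. A tree in the shortest-path metric of a graph can be expanded into a subtree of that graph with no larger cost and no loss of vertices. We do this without comment.

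Our algorithm uses two known results.

**Theorem 2.1 (Garg [12]).** Given an undirected graph with nonnegative edge costs, a root, a vertex set $Q$ and $k\le|Q|$, one can compute in polynomial time a $2$-approximation to the cheapest tree containing the root and at least $k$ vertices of $Q$.

This rooted Steiner form reduces to $k$-MST by attaching zero-cost leaves; see [13, Corollary 4].

In a digraph, $\mathrm{in}(S)$ and $\mathrm{out}(S)$ denote the arcs entering and leaving $S$.

**Theorem 2.2 (Bang-Jensen, Frank and Jackson [5]; Post and Swamy [23]).** Let a digraph with root $r$ have rational capacities $x\ge0$ with $x(\mathrm{in}(v))\ge x(\mathrm{out}(v))$ for all $v\ne r$. One can compute in polynomial time a probability distribution over out-arborescences rooted at $r$, not necessarily spanning, with two properties. Each arc $e$ appears with probability at most $x_e$. Each vertex $v\neq r$ appears with probability at least $\min\{1,c_v\}$, where $c_v$ is the minimum capacity of an $r$–$v$ cut.

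## 3 Related Work

**Temporal labeling and gossip.** Mertzios, Michail and Spirakis [21] studied the design of labelings under connectivity constraints. Minimum Steiner Labeling is the case of FML in which every terminal must reach every terminal. Klobas et al. [17] proved it NP-hard and described its optimal solutions, and Carnevale, D'Angelo and Olsen [9] noted a constant-factor approximation. Bellitto et al. [6] study explicitly listed reachability requests. In these problems the pairs to be connected are given, whereas in FML they must be chosen.

On a unit-cost complete graph in which every node is a terminal and must be served, FML is the time reversal of partial gossiping [10, 8]. We know of no earlier approximation guarantee for general FML with $\rho\ge2$.

**Covering with several quotas.** Covering Steiner asks for a cheapest rooted tree that meets the quotas [18]. Gupta and Srinivasan [15] gave a polylogarithmic approximation, as well as the $O(g)$ bound used in [22]. Ratios independent of a fixed number of groups are known for other problems, such as colorful $k$-center [2]. Zhao and Xiao [25] study static forests in which each of several roots has its own requirement.

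**Trees compared with paths.** With one terminal and one group, FML is equivalent to $k$-MST. For that special case the ratio $1.94281$ of Gholami et al. [13] is better than ours. Chaudhuri et al. [11] compute a tree on $k$ vertices that costs at most $1+\varepsilon$ times the shortest path on $k$ vertices. Post and Swamy [23] obtained related bounds by packing arborescences, and we use their type of linear program.

Guessing a few vertices that approximate the optimum is an idea of Arora and Karakostas [3]. Buying small pieces of a tree and linking them to such vertices also appears in [13]. Our rounding lemma is a standard argument in the spirit of [1, 14]. Our addition to these tools is an exchange between several trees and one spider that preserves all quotas exactly (Lemma 5.7).

## 4 The multi-terminal problem

**Definition 4.1 (FML [22]).** The input consists of $G$ and $w$, terminals $\mathcal T\subseteq V$, an integer $1\le\rho\le|\mathcal T|$, and groups $V_1,\dots,V_g\subseteq V$ with quotas $q_i\le|V_i|$. A labeling *serves* a node if that node reaches at least $\rho$ terminals. The task is to find a cheapest labeling whose set of served nodes meets the quotas. Its cost is denoted by $\mathrm{OPT}$.

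This is the weighted form of the problem. The basic form in [22] has $w\equiv1$.

### 4.1 A structural theorem

An optimal labeling may contain cycles and repeated edges. Nevertheless, at twice the cost, one messenger can do all the work of a connected component.

**Theorem 4.2.** Let $\mathcal G$ be a connected undirected temporal graph and let $z$ be one of its nodes. There is a closed walk $W$ starting at $z$ such that:

1. $W$ traverses each temporal edge exactly once in each direction;
2. if $u$ reaches $v$ in $\mathcal G$, then the first visit of $W$ to $u$ is no later than its last visit to $v$.

*Proof.* We use induction on the number of temporal edges. If there are none, then $z$ is the only node and the claim is trivial.

Otherwise let $e$ be a temporal edge with the largest timestamp, let $x,y$ be its endpoints, and put $\mathcal G'=\mathcal G-e$. Call a pair $(u,v)$ *new* if $u$ reaches $v$ in $\mathcal G$ but not in $\mathcal G'$. A time-respecting path can use $e$ only as its last step. So in a new pair, $v$ is one endpoint of $e$, and $u$ reaches the other endpoint in $\mathcal G'$. The walks supplied by induction will be subsequences of $W$, so property 2 has to be checked only for new pairs.

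Suppose that $\mathcal G'$ is connected, and let $W'$ be its walk from $z$. By symmetry, assume that the last visit of $W'$ to $y$ comes after its last visit to $x$. Replace the last visit to $y$ by $y,x,y$, using $e$ twice. By induction, every node that reaches $x$ or $y$ in $\mathcal G'$ has been visited by the start of this detour. The detour then visits both $x$ and $y$.

Suppose instead that $\mathcal G'$ has two components, with $z$ and $x$ in the same one. Let $W_x$ be the walk of that component from $z$, and let $W_y$ be the walk of the other component from $y$. Replace the last visit of $W_x$ to $x$ by $x,W_y,x$, using $e$ twice. A node that reaches $x$ in $\mathcal G'$ is visited before $W_y$ starts at $y$. A node that reaches $y$ in $\mathcal G'$ is visited by $W_y$, and hence before the return to $x$. ∎

Giving the $i$-th step of $W$ the timestamp $i$ therefore preserves all reachabilities. We use the theorem in the following form.

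**Corollary 4.3.** Let $S$ be a nonempty set of nodes in a connected temporal graph of cost $c$. There are a node $x\in S$ and two walks starting at $x$, of total cost $2c$, such that the first visits all of $S$ and the second visits every node that $x$ reaches.

*Proof.* Take $W$ from Theorem 4.2. Let $x$ be the node of $S$ whose first visit is latest, and cut $W$ at that visit. The prefix, read backwards, visits all of $S$. By property 2, the suffix visits every node that $x$ reaches. ∎

### 4.2 Complexity

With one terminal and a fixed number of groups, FML on trees is solvable in polynomial time [22]. With many terminals, choosing the order of the activations is already hard.

**Theorem 4.4.** FML is NP-hard on trees with unit costs and two disjoint groups.

The next result limits the running time of any algorithm with our ratio.

**Theorem 4.5.** There is a constant $\beta>0$ with the following property. Unless ETH fails, no algorithm approximates FML within $2+\beta$ in time $\varphi(g)\,|I|^{O(1)}$, for any computable function $\varphi$. This holds for unit costs and disjoint groups.

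## 5 Approximation Algorithms

**Theorem 5.1.** For every $\varepsilon\in(0,1]$, FML with $g$ groups has a deterministic $(2+\varepsilon)$-approximation algorithm with running time $|I|^{O(g^3/\varepsilon^4)}$.

The algorithm uses the following static result on two levels.

**Theorem 5.2.** Given a quota instance with $g$ groups and $\varepsilon\in(0,1]$, one can deterministically compute a tree that contains $r$, meets the quotas and costs at most $(1+\varepsilon)\sigma$. The running time is $|I|^{O(g^3/\varepsilon^4)}$.

We may assume that $1/\varepsilon$ is an integer. Section 5.1 derives Theorem 5.1 from Theorem 5.2, and Sections 5.2–5.4 prove Theorem 5.2.

### 5.1 Reduction to spiders

**Algorithm 1.** Put $\varepsilon'=\varepsilon/6$.

1. For each $h\in V$, apply Theorem 5.2 with accuracy $\varepsilon'$ to the metric of $G$, with root $h$, the single group $\mathcal T$ and quota $\rho$. Let $T_h$ be the resulting subtree of $G$.
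2. Form $G^+$ by adding a node $r$ and, for each $h\in V$, an edge $rh$ of cost $w(T_h)$.
3. Apply Theorem 5.2 with accuracy $\varepsilon'$ to the metric of $G^+$, with root $r$ and the groups and quotas of the FML instance. Let $T$ be the resulting subtree of $G^+$.
4. Return the labeling that Lemma 5.3 constructs from $T$.

**Lemma 5.3.** From a subtree $T$ of $G^+$ containing $r$, one can construct in polynomial time a labeling of $G$ that serves every node of $T-r$ and costs no more than $T$.

*Proof.* Each component of $T-r$ contains exactly one neighbour $h$ of $r$ in $T$. Root both the component and $T_h$ at $h$. If an edge of the component has its lower endpoint at depth $k$, give it the timestamp $n-k$. If an edge of $T_h$ has its lower endpoint at depth $k$, give it the timestamp $n+k$. Every node of the component reaches $h$ before time $n$, and so reaches all of $T_h$. The edge $rh$ pays for the labels on $T_h$. ∎

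The passage to $G^+$ can itself lose a factor of two. Let $G$ be one unit-cost edge, let both ends be terminals that must be served, and let $\rho=2$. Then $\mathrm{OPT}=1$, but every feasible tree in $G^+$ costs $2$. The next proof shows that the whole algorithm loses only $\varepsilon$ more than this.

*Proof of Theorem 5.1.* The output is feasible by Lemma 5.3. The running time is that of $n+1$ calls to Theorem 5.2.

Fix an optimal labeling. Let $K$ be a connected component of its temporal graph that contains a served node, and let $c_K$ be the cost of $K$. Apply Corollary 4.3 to the set of served nodes in $K$. We obtain a served node $x_K$ and two walks from $x_K$. Call their costs $p_K$ and $p'_K$, so that $p_K+p'_K=2c_K$.

Since $x_K$ is served, the second walk visits at least $\rho$ terminals. Shortcutting it gives a spider with root $x_K$ and at most one leg. Hence $w(T_{x_K})\le(1+\varepsilon')p'_K$.

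Now take the edge $rx_K$ followed by the first walk, and shortcut this to a path on $r$ and the served nodes of $K$. Paths from different components share only $r$. Together they form a spider in the metric of $G^+$ that meets the quotas. Its cost is at most
$$\sum_K\big((1+\varepsilon')p'_K+p_K\big)\le2(1+\varepsilon')\,\mathrm{OPT}.$$
Thus $T$ costs at most $2(1+\varepsilon')^2\,\mathrm{OPT}\le(2+\varepsilon)\,\mathrm{OPT}$. ∎

### 5.2 Exchanging paths for pieces of trees

In Sections 5.2 and 5.3 we consider a quota instance in which all distances are at most some $a>0$. Fix a rational $\delta\in(0,1/8]$ and put
$$b=a/\delta,\qquad \gamma=\delta(1-2\delta),\qquad \kappa=(g+1)(g+2).$$

A linear program will give us trees that meet the quotas on average. We cannot simply take the corresponding fraction of each tree, because the trees may overlap and vertices would be counted twice. Instead we buy only a $\delta$-fraction of the mixture, show that the cost of a spider for the remaining task falls by almost as much, and repeat.

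Let $U\ni r$ be a set of points, thought of as already connected to the root.

- A *$U$-forest* $F$ is a set $V(F)\subseteq X\setminus U$ together with a parent in $U\cup V(F)$ for each of its vertices, such that following parents always leads to $U$.
- The *cost* $d_F(v)$ of a vertex is the distance to its parent. Costs of vertex sets are sums, and $d(F)$ is the cost of $V(F)$.
- A *$U$-spider* is a $U$-forest $P$ in which no vertex of $V(P)$ has two children. A *leg* consists of a vertex with parent in $U$ and all its descendants, listed in order from $U$.
- $P$ is *short* if every leg costs at most $2b$. It *completes* $U$ if $U\cup V(P)$ meets the quotas.

The next three lemmas are proved in Appendix A.

**Lemma 5.4.** Given $U$, one can compute in polynomial time $U$-forests $F_1,\dots,F_J$, with $J\le g+1$, and weights $\alpha_j>0$ of sum one, such that
$$\sum_j\alpha_j\,|V_i\cap V(F_j)|\ge q_i-|V_i\cap U|\qquad\text{for all } i,$$
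and $\sum_j\alpha_j\,d(F_j)\le d(P)$ for every $U$-spider $P$ that completes $U$.

**Lemma 5.5.** The vertex set of a $U$-forest $F$ can be partitioned in polynomial time into *blocks* $B$ with *prices* $a\le\pi(B)\le4b$. Each block comes with an edge set of cost at most $\pi(B)$ that connects all its vertices to $U$. The prices sum to at most $(1+\delta)d(F)+a$.

**Lemma 5.6.** Let the coordinates of $x\in[0,1]^\Omega$ be partitioned into $J$ classes. Let $k$ functions be given, each affine in the variables of any one class when the other variables are fixed. Then there is $x'\in[0,1]^\Omega$ that gives all $k$ functions the same values as $x$, agrees with $x$ on the integral coordinates of $x$, and has at most $Jk$ fractional coordinates.

The *blocks of $U$* are obtained by applying Lemma 5.5 to each forest from Lemma 5.4. Blocks from different forests count as different objects. All blocks are computed without knowing any spider.

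**Lemma 5.7 (exchange).** Let $P$ be a short $U$-spider that completes $U$. There is a set $\mathcal B$ of blocks of $U$ such that $U'=U\cup\bigcup\mathcal B$ is completed by a short $U'$-spider $P'$, and
$$\sum_{B\in\mathcal B}\pi(B)\le\delta(1+\delta)\,d(P)+5\kappa b,\qquad d(P')\le(1-\gamma)\,d(P)+2\kappa b.$$

*Proof.* For each $j$, cut the legs of $P$ after every vertex that belongs to $F_j$. Call the resulting nonempty vertex sets *$j$-segments*. For fixed $j$ they partition $V(P)$, and each costs at most $2b$. Segments with different indices count as different objects.

A $j$-segment $Z$ is of one of two kinds.

- Its last vertex lies in $F_j$, and none of its other vertices does. We say that $Z$ is *owned* by the block of $F_j$ containing that vertex.
- It avoids $F_j$ and extends to the end of its leg. We call it *unowned*.

In both cases put $Z^\circ=Z\setminus V(F_j)$.

Introduce a variable $s_B\in[0,1]$ for buying each block and a variable $t_Z\in[0,1]$ for dropping each segment. With $Y=U\cup V(P)$, define
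$$\Pi(s)=\sum_B s_B\,\pi(B),\qquad C(t)=\sum_{v\in V(P)}d_P(v)\prod_{Z\ni v}(1-t_Z),$$
$$N_i(s,t)=|V_i\cap Y|+\sum_{v\in V_i\setminus Y}\Big(1-\prod_{B\ni v}(1-s_B)\Big)-\sum_Z t_Z\,|V_i\cap Z^\circ|.$$
Call $(s,t)$ *consistent* if $s_B=1$ whenever $B$ owns a segment $Z$ with $t_Z>0$.

*Step 1: integral points give exchanges.* Let $(s,t)$ be integral and consistent. Put $\mathcal B=\{B:s_B=1\}$ and $U'=U\cup\bigcup\mathcal B$. Let $P'$ consist of the vertices of $P$ that lie neither in $U'$ nor in a segment with $t_Z=1$. They keep their parents.

We check that these parents lie in $U'\cup V(P')$. Suppose that $v\in V(P')$ has a parent $u\notin U'\cup V(P')$. Then $u$ lies in a dropped segment $Z$. Its child $v$ is not in $Z$, so $u$ is the last vertex of $Z$ but not the last vertex of its leg. Hence $Z$ is owned by a block containing $u$. Consistency gives $u\in U'$, a contradiction.

So $P'$ is a $U'$-spider. Its legs are parts of legs of $P$, so it is short, and $d(P')\le C(t)$.

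Any vertex of $Y$ that is missing from $U'\cup V(P')$ lies in a dropped segment $Z$. By consistency it lies in $Z^\circ$. The middle term of $N_i$ counts exactly the vertices of $V_i\cap(U'\setminus Y)$. Therefore
$$|V_i\cap(U'\cup V(P'))|\ge N_i(s,t).$$
It remains to find an integral consistent point with $N_i\ge q_i$ for all $i$ and with $\Pi$ and $C$ within the claimed bounds.

*Step 2: a fractional point.* Put $\theta=\delta(1-\delta)$. Set $s_B=\delta\alpha_j$ for every block of $F_j$, and $t_Z=\theta\alpha_j$ for every $j$-segment. Lemmas 5.4 and 5.5 give
$$\Pi(s)\le\delta(1+\delta)\,d(P)+\delta a.$$
Every vertex of $P$ lies in exactly one $j$-segment for each $j$. Since $e^{-\theta}\le1-\theta+\theta^2/2\le1-\gamma$,
$$C(t)=d(P)\prod_j(1-\theta\alpha_j)\le(1-\gamma)\,d(P).$$

Let $z_v\in[0,1]$ be the total weight of the forests containing $v$. A vertex $v\in V_i\setminus Y$ adds at least $1-e^{-\delta z_v}\ge\theta z_v$ to $N_i$. A vertex $v\in V_i\cap V(P)$ contributes exactly $\theta(1-z_v)$ to the subtracted sum. By Lemma 5.4,
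$$N_i(s,t)\ge|V_i\cap Y|+\theta\Big(\sum_{v\in V_i\setminus U}z_v-|V_i\cap V(P)|\Big)\ge(1-\theta)\,|V_i\cap Y|+\theta q_i\ge q_i.$$
The last inequality holds because $P$ completes $U$.

*Step 3: rounding the purchases.* For every owned segment $Z$ with owner $B$, substitute $t_Z=(1-\delta)s_B$. The point of Step 2 satisfies these equations. Keep the variables of unowned segments fixed.

Now $\Pi,C,N_1,\dots,N_g$ are functions of $s$. Each is affine in the variables of any one forest, because a vertex lies in at most one block and at most one segment of each index. Apply Lemma 5.6, with one class per forest. This preserves all $g+2$ values and leaves at most $\kappa$ fractional coordinates in $s$.

Fix $t$ at its resulting value, and then raise the fractional coordinates of $s$ to one. This increases $\Pi$ by at most $4\kappa b$, leaves $C$ unchanged, and decreases no $N_i$. The point is now consistent, since an owned segment with $t_Z>0$ had an owner with $s_B>0$.

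*Step 4: rounding the deletions.* Keep $s$ fixed and treat all the $t_Z$ as variables again. Apply Lemma 5.6 to $C,N_1,\dots,N_g$, with the $j$-segments as the $j$-th class. Zero coordinates stay zero, so consistency is preserved.

Lower the at most $\kappa$ fractional coordinates of $t$ to zero. No $N_i$ decreases. Each change raises $C$ by at most the cost of one segment, which is at most $2b$. Since $\delta a\le\kappa b$, the final point satisfies all the required bounds. ∎

### 5.3 An algorithm for metrics of small diameter

Put
$$R=\Big\lceil\frac2\delta\ln\frac{2g}\delta\Big\rceil,\qquad \Lambda=\frac{8\kappa}\delta\Big(R+\frac g\delta\Big)=O\big(g^3\delta^{-2}\log(1/\delta)\big).$$

**Lemma 5.8.** Given a quota instance with all distances at most $a$, and a number $M\ge1$, one can compute in time $(|I|/\delta)^{O(M+\Lambda)}$ a tree that contains $r$ and meets the quotas. If $\sigma\le Ma$, the tree costs at most $(1+7\delta)\sigma+\Lambda a$.

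*Proof.* Start with $U_0=\{r\}$. In round $k=0,\dots,R-1$, compute the blocks of $U_k$ and branch over subsets of them. Buy the edge sets of the chosen blocks, and add the blocks to $U_k$ to obtain $U_{k+1}$. Allow at most $2M+\Lambda$ blocks in total along a branch.

After the last round, contract $U_R$ to a root. For each group with a positive remaining quota, buy a tree from Theorem 2.1 that supplies it. The bought edges now contain a feasible tree. Return the cheapest such tree over all branches.

A round offers at most $(g+1)|X|$ blocks. So there are at most $(R(g+1)|X|+1)^{2M+\Lambda}$ branches, which gives the running time.

To bound the cost, take an optimal spider. Scan each leg from $r$ and divide it into stretches, closing a stretch as soon as its cost reaches $b$. Make $r$ the parent of the first vertex of each stretch. This changes at most $\sigma/b$ parents, and each change adds at most $a$ to the cost. Each new leg costs at most $b+2a\le2b$. We obtain a short $U_0$-spider $P_0$ that completes $U_0$, with $d(P_0)\le(1+\delta)\sigma$.

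Ignore the limit on the number of blocks for the moment, and follow the choices of Lemma 5.7. They give short $U_k$-spiders $P_k$ that complete $U_k$ and satisfy
$$d(P_k)\le(1-\gamma)^k\,d(P_0)+2\kappa b/\gamma.$$
Hence $\sum_{k<R}d(P_k)\le(d(P_0)+2\kappa bR)/\gamma$. Also $\delta(1+\delta)/\gamma\le1+4\delta\le3/2$. The total price of the chosen blocks is therefore at most
$$\delta(1+\delta)\sum_{k<R}d(P_k)+5\kappa bR\le(1+4\delta)\,d(P_0)+8\kappa bR.$$

The spider $P_R$ is feasible for each final call to Theorem 2.1. Since $\gamma\ge\delta/2$, we have $(1-\gamma)^R\le\delta/(2g)$. So the final trees cost at most
$$2g\,d(P_R)\le\delta\,d(P_0)+8g\kappa b/\delta.$$

The two bounds sum to at most $(1+5\delta)(1+\delta)\sigma+\Lambda a\le(1+7\delta)\sigma+\Lambda a$. Every block has price at least $a$. If $\sigma\le Ma$, we have thus chosen at most $2M+\Lambda$ blocks, and the algorithm explores this branch. ∎

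### 5.4 General metrics

We make the diameter small by truncating distances. One additional group, which forces a few guessed vertices into the solution, makes the truncation harmless.

*Proof of Theorem 5.2.* If the points at distance zero from $r$ meet the quotas, return a tree on them. Otherwise $\sigma$ lies between the smallest positive distance and $|X|$ times the largest distance.

Put $\delta=\varepsilon/8$, let $\Lambda$ be the constant of Section 5.3 for $g+1$ groups, and put $M=2\Lambda/\delta$. By trying polynomially many powers of two, we may assume that we have a number $a$ with
$$\sigma/M\le a<2\sigma/M.$$
Fix an optimal spider $P^*$. We guess two small sets.

*Long edges.* Let $H$ be the set of edges of $P^*$ longer than $a/2$. Then $|H|\le2M$. Give these edges cost zero, and let $d'$ be the resulting shortest-path metric on $X$. Under $d'$, the spider $P^*$ costs at most $\sigma-d(H)$, and each of its edges has length at most $a/2$.

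*Anchors.* Mark $r$. Along each leg of $P^*$, mark a vertex as soon as the $d'$-length travelled since the previous mark reaches $a/2$. Let $A$ be the set of marked vertices. Then $|A|\le2M+1$. Consecutive marks on a leg are within $d'$-distance $a$ of each other, and every vertex of $P^*$ is within $d'$-distance $a$ of $A$.

Define a new quota instance on $X'=\{v:d'(v,A)\le a\}$ with the metric $d''=\min\{d',a\}$. It has the original groups restricted to $X'$, with their original quotas, and the additional group $A$ with quota $|A|$. The spider $P^*$ is feasible for it and costs at most $\sigma-d(H)\le Ma$. Lemma 5.8 returns a tree on a set $S$ with $A\subseteq S\subseteq X'$, of $d''$-cost at most
$$(1+7\delta)(\sigma-d(H))+\Lambda a.$$

The pairs at $d'$-distance at most $a$ connect $S$: they connect $A$, and they join every other point of $S$ to $A$. So Kruskal's algorithm on $(S,d')$ selects only such pairs. The same run is a valid run on $(S,d'')$, and the two metrics agree on the selected pairs. Hence minimum spanning trees of $S$ have the same cost under $d'$ and $d''$.

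Take a minimum spanning tree of $(S,d')$, expand its edges into shortest paths, and restore the costs of $H$. The union of these paths contains a tree through $S$ of $d$-cost at most
$$(1+7\delta)(\sigma-d(H))+\Lambda a+d(H)\le(1+8\delta)\sigma=(1+\varepsilon)\sigma.$$
Here we used $\Lambda a<\delta\sigma$.

The algorithm tries all choices of $a$, and all $H$ and $A\ni r$ of the stated sizes. It skips a choice if $X'$ does not meet the quotas. Every other choice yields a feasible tree, and the cheapest is returned. The running time is $(|I|/\delta)^{O(M)}$ with $M=O(g^3\delta^{-3}\log(1/\delta))$, which is $|I|^{O(g^3/\varepsilon^4)}$. ∎

### 5.5 Generalizations

Quotas may also be placed on the terminal side. For example, data may have to reach enough servers in each of several regions.

**Corollary 5.9.** Let terminal classes $\mathcal T_1,\dots,\mathcal T_{g'}$ with thresholds $\rho_j\le|\mathcal T_j|$ be given. Call a node served if it reaches at least $\rho_j$ terminals of $\mathcal T_j$ for every $j$. For fixed $g$, $g'$ and $\varepsilon$, this problem has a polynomial-time $(2+\varepsilon)$-approximation.

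*Proof.* Use the classes $\mathcal T_j$ as the groups in step 1 of Algorithm 1. The second walk of Corollary 4.3 visits every node that $x_K$ reaches, so the analysis is unchanged. ∎

When the number of groups is unbounded, a simpler analysis of the same construction applies.

**Corollary 5.10.** A polynomial-time $\alpha$-approximation for edge-weighted Covering Steiner with $g$ groups gives a polynomial-time $3\alpha$-approximation for FML with $g$ groups. Here $g$ may be part of the input.

*Proof.* Use Theorem 2.1 in step 1 and the given algorithm in step 3. In the notation of the proof of Theorem 5.1, $K$ has a spanning tree of cost at most $c_K$. This tree contains $\rho$ terminals, so $w(T_{x_K})\le2c_K$. These spanning trees and the edges $rx_K$ form a feasible tree in $G^+$ of cost at most $3\,\mathrm{OPT}$. ∎

In particular, the bound $\alpha=2g$ gives ratio $6g$, and the randomized polylogarithmic ratio of [15] carries over to FML.

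## 6 Conclusion and future work

For every fixed number of groups, Fair Minimum Labeling can be approximated within $2+\varepsilon$, whatever the terminals and the threshold. The factor two is paid once, when an optimal labeling is replaced by walks.

We do not know whether a ratio below two is possible for fixed $g$. Theorem 4.5 restricts only the dependence of the running time on $g$. The example in Section 5.1 shows that a better ratio cannot follow just from bounding the cost of a tree in $G^+$. It also remains open whether trees admit an approximation scheme for fixed $g$, and whether the ratio $2+\varepsilon$ extends to thresholds that differ between groups.

## Appendix A: Omitted Proofs

**Proof of Theorem 4.4.** We reduce from single-machine total weighted tardiness, which is strongly NP-hard [19, 20]. There are $N\ge2$ jobs with integer processing times $p_j\ge1$, weights $\omega_j\ge0$ and due dates $D_j$, all given in unary. In an ordering of the jobs, let $S_j$ be the total processing time of the jobs before $j$. The question is whether some ordering has
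$$\sum_j\omega_j\max\{0,S_j+p_j-D_j\}\le L.$$
We may assume $D_j\ge p_j$, because raising $D_j$ to $p_j$ changes the objective by a constant.

*Construction.* Put $\rho=\sum_jp_j$. The groups are blue and red. A node is *plain* if it is uncolored and not a terminal. The tree has a blue centre $z$, adjacent to a plain node $u_j$ for each job. Attach $p_j$ *pendant terminals* to $u_j$.

Also attach to $u_j$ a path, called *arm $j$*. Going outwards, it consists of $\rho+N+2$ plain nodes, then stages $k=0,\dots,\rho-2$, and finally one blue node. Stage $k$ starts with $\omega_j$ red nodes if $k\ge D_j-p_j$, and with none otherwise. It continues with one plain node and ends with one terminal.

In any ordering we have $S_j\le\rho-1$. So the number of red nodes of arm $j$ in stages $k<S_j$ equals $\omega_j\max\{0,S_j+p_j-D_j\}$.

The quotas require all blue nodes and all but at most $L$ red nodes to be served. We may assume that $L$ lies between zero and the number of red nodes, since otherwise the answer is immediate. We claim that $\mathrm{OPT}\le|E|$ if and only if a suitable ordering exists.

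*From an ordering to a labeling.* Label every edge once. First label the arms, with timestamps increasing inwards. Then label the edges $zu_j$ in the order of the jobs. Label the edges to the pendant terminals last.

The centre reaches all $\rho$ pendant terminals. The blue end of arm $j$ reaches at least $\rho-1+p_j\ge\rho$ terminals. A red node in stage $k$ of arm $j$ reaches $k$ terminals of its arm and $\rho-S_j$ pendant terminals, so it is served if $k\ge S_j$. Thus at most $L$ red nodes are unserved.

*From a labeling to an ordering.* Consider a feasible labeling with at most $|E|$ labels. An arm has only $\rho-1$ terminals, so the blue end of arm $j$ reaches $u_j$. We can therefore select one label on each arm edge so that the selected labels increase inwards. At most $\rho+N$ labels are not selected.

A time-respecting path from $z$ to an arm terminal would traverse at least $\rho+N+2$ edges of one arm outwards. It could use at most one selected label, so no such path exists. Hence $z$ reaches all pendant terminals, and every edge has exactly one label.

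Order the jobs by the labels of the edges $zu_j$, breaking ties arbitrarily. A time-respecting path can take at most one outward step in an arm. From a red node or from a node $u_i$, such a step does not lead to a terminal. So a red node in stage $k$ of arm $j$ reaches at most $k$ arm terminals. The pendant terminals it reaches belong to job $j$ or to later jobs, and there are $\rho-S_j$ of those. The node is therefore unserved if $k<S_j$, and the ordering has weighted tardiness at most $L$. ∎

**Proof of Theorem 4.5.** We combine two known gaps.

(a) There is $\beta\in(0,1]$ for which the following is NP-hard [7, 4]. Given a connected unit-cost graph $H$, a set $Q\subseteq V(H)$ and an integer $1\le k\le|V(H)|$, distinguish whether the smallest tree containing $Q$ has at most $k$ edges or more than $(1+\beta)k$ edges.

(b) Assume ETH and fix $\eta>0$. Consider constraint satisfaction instances $\Gamma$ with $m$ constraints, each on two variables. No algorithm with running time $\varphi(m)|\Gamma|^{O(1)}$, for computable $\varphi$, distinguishes satisfiable instances from those in which every assignment satisfies at most $\eta m$ constraints. This is the theorem of [16], amplified by parallel repetition [24].

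Choose a rational $\eta>0$ with $(2-\eta)(1+\beta)>(2+\beta)(1+\eta)$. Let $\Gamma$ be an instance of (b) over the alphabet $\{1,\dots,N\}$. Satisfiability of $\Gamma$ is in NP. So we can compute in polynomial time an instance $(H,Q,k)$ of (a) that is in the first case if $\Gamma$ is satisfiable and in the second case otherwise.

*Groups.* An *item* is a pair $(e,\mu)$, where $e$ is a constraint and $\mu$ is an assignment to its two variables that satisfies it. Items contribute private colored nodes to the following groups.

- Each constraint $e$ has a group with quota one. Every item of $e$ contributes one node to it.
- Each ordered pair $(e,e')$ of distinct constraints has, for each shared variable $x$, a group with quota $N$. An item $(e,\mu)$ contributes $\mu(x)$ nodes to it, and an item $(e',\mu')$ contributes $N-\mu'(x)$ nodes.

There are at most $2m^2$ groups, and they are disjoint. The $m$ items of a satisfying assignment meet all quotas. So if a quota exceeds the size of its group, we can reject $\Gamma$ at once.

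*Graph.* Let $Z$ be the total number of colored nodes and put $D=\lceil Z/\eta\rceil$. For each item, take a copy of $H$ with every edge replaced by a path of $D$ edges. Attach the item's colored nodes as leaves to one fixed vertex of $Q$ in that copy. Join the copies in a chain by paths of $4mDk$ edges each. The terminals are all copies of the vertices of $Q$, and $\rho=|Q|$. The instance has polynomial size.

*Satisfiable case.* Choose the $m$ items of a satisfying assignment. In each of their copies, activate the leaf edges and then broadcast along a smallest tree containing $Q$. This costs at most $Z+mDk\le(1+\eta)mDk$.

*Other case.* We show that every feasible labeling costs at least $(2-\eta)(1+\beta)mDk$. This is clear if some joining path is fully labeled, so assume that none is.

Call an item *used* if one of its colored nodes is served. That node reaches all $\rho$ terminals of its own copy. The copy therefore carries more than $(1+\beta)Dk$ labels.

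Every constraint has a used item. Suppose that $e$ and $e'$ each have exactly one, with assignments $\mu$ and $\mu'$. For a shared variable $x$, the two corresponding quotas give $\mu(x)\ge\mu'(x)$ and $\mu'(x)\ge\mu(x)$. Hence the constraints with exactly one used item are simultaneously satisfiable, and there are at most $\eta m$ of them. So at least $(2-\eta)m$ items are used, which proves the bound.

By the choice of $\eta$, a $(2+\beta)$-approximation distinguishes the two cases. Since $g\le2m^2$, the theorem follows from (b). ∎

**Proof of Lemma 5.4.** Form a digraph on $\{r\}\cup(X\setminus U)$. For distinct $u,v\notin U$ it has an arc $(u,v)$ of cost $d(u,v)$. For $v\notin U$ it has an arc $(r,v)$ of cost $\min_{u\in U}d(u,v)$. An out-arborescence rooted at $r$ defines a $U$-forest of the same cost.

Minimise the cost of $x\ge0$ subject to $y\in[0,1]^{X\setminus U}$ and
$$\begin{aligned}
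x(\mathrm{in}(v))&\ge x(\mathrm{out}(v))&&(v\in X\setminus U),\\
x(\mathrm{in}(S))&\ge y_v&&(v\in S\subseteq X\setminus U),\\
\textstyle\sum_{v\in V_i\setminus U}y_v&\ge q_i-|V_i\cap U|&&(1\le i\le g).
\end{aligned}$$
Every $U$-spider $P$ that completes $U$ gives an integral solution of cost at most $d(P)$. The star on $X\setminus U$ is such a spider, so the program is feasible. It can be solved in polynomial time, with minimum cuts as the separation oracle.

Theorem 2.2 turns an optimal solution into a distribution over polynomially many $U$-forests. The expected cost is at most the optimum, and each $v$ is present with probability at least $y_v$.

Finally, reoptimise the weights of these forests. Minimise the expected cost subject to the $g$ coverage inequalities of the lemma and to the weights being nonnegative with sum one. An optimal basic solution has at most $g+1$ positive weights. ∎

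**Proof of Lemma 5.5.** Contract $U$, so that $F$ becomes a rooted tree. While the remaining tree costs at least $b$, choose a deepest vertex $v$ whose proper descendants cost at least $b$ in total. Any child of $v$, together with its descendants, costs less than $a+b\le2b$. Collect such child subtrees until their cost reaches $b$, and remove them as one block. This block costs less than $3b$. The non-root vertices left at the end, if any, form a last block of cost less than $b$.

A block is connected to $U$ by its parent edges and, if $v$ is not the root, the edge $rv$. Let its price be its cost plus $a$. Prices then lie in $[a,4b]$. There are at most $d(F)/b+1$ blocks, so the prices sum to at most $(1+\delta)d(F)+a$. ∎

**Proof of Lemma 5.6.** Suppose that a class has more than $k$ fractional coordinates. Fix all other variables. The $k$ functions are affine in these coordinates, so some nonzero direction supported on them leaves all $k$ values unchanged. Move in that direction until one more coordinate becomes integral. Repeat until every class has at most $k$ fractional coordinates. ∎
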